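# Robustness Certificates Without Margins: Training at the Radius of the Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

The holistic robust (HR) loss of Bennouna, Lucas and Van Parys bounds the test loss of all models at once with probability $1-e^{-rn+O(1)}$, provided that training anticipates strictly more evasion and poisoning than actually occurs. We determine when these margins can be dropped. For convex attack sets with nonempty interior, the evasion margin is unnecessary whenever the data have a density. For strictly convex norms, we characterize the distributions for which it is unnecessary. With neither margin and a bounded density in dimension $d\ge4$, all non-vacuous certificates hold except with probability $\exp(-rn+O(n^\gamma))$. Here $\gamma=(d-1)/(d+1)$ for $\ell_2$ attacks and $\gamma=1-1/d$ for $\ell_\infty$ attacks, and our exponent is sharp for every $\ell_q$ norm. Finally, with a Euclidean evasion margin $\eta$ and a fixed poisoning margin, the distribution-free sample complexity has order $\eta^{-(d-1)/2}$, less than the square root of the covering number in earlier bounds.

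## 1 Introduction

A robustness certificate is a number, computed from training data, that bounds the loss of a model under attack. Bennouna, Lucas and Van Parys (2023), henceforth BLV, obtain one whose confidence level does not depend on the model class. Their HR loss is specified by an evasion set $\mathcal N$, a poisoning budget $\alpha$ and a statistical radius $r$. Their main result (BLV, Theorem 4.1) requires two margins.

**Evasion margin.** The attack must stay in a compact subset of the *interior* of $\mathcal N$. Training at radius $\epsilon$ therefore certifies nothing about attacks of radius $\epsilon$.

**Poisoning margin.** The poisoned fraction must be strictly below $\alpha$. This excludes $\alpha=0$, even for clean data.

The robust overfitting experiment of BLV has neither margin: it trains and attacks at radius $8/255$, with $\alpha=0$. A limiting argument does not reach this case. For margins of size $\delta$, their finite sample bound on the failure probability is

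$$(4/\delta)^{m(\mathcal Z,\delta)}e^{-rn}.\tag{1}$$

The covering number $m(\mathcal Z,\delta)$ has order $\delta^{-d}$ when the data domain $\mathcal Z\subset\mathbb R^d$ has nonempty interior.

### 1.1 Contributions

We first prove a certificate for arbitrary distributions and attack sets contained in $\mathcal N$ (Theorem 4.1). It replaces the evasion margin by a condition on a geometric quantity, the *rim mass*. It contains the theorem of BLV and covers attacks on all of a convex body $\mathcal N$ whenever the data have a density. For strictly convex norms, zero rim mass is also necessary for the certificate to hold for all parameters (Theorem 5.1).

Second, we remove both margins and bound the failure probability at every sample size (Theorem 4.3). The exponential rate $r$ survives, with a correction governed by the smoothness of $\mathcal N$.

Finally, we show that the covering number overstates the sample complexity even when margins are present (Theorem 4.4). Each of the three upper bounds has a matching lower bound (Theorem 5.2).

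### 1.2 Related work

**Distributionally robust optimization.** Van Parys et al. (2021) established the optimality of Kullback–Leibler (KL) ambiguity sets. Liu, Van Parys and Lam (2023) showed that these sets can fail to give uniform guarantees on infinite domains, and restored uniformity by a positive amount of smoothing. The guarantees of Bennouna et al. (2022) and BLV combine KL with a Lévy–Prokhorov ball. The Wasserstein certificate of Liu et al. (2025, Theorem 5) also trains with a strictly larger budget than the attack, and has the form (1). We are not aware of an earlier certificate with rate $r$ that covers arbitrary model classes and continuous data without a margin.

**Parallel sets.** The regularity of unions of translates of a convex body was studied by Stachó (1976). Jog (2020) applied it to the estimation of robust risk, and we borrow his decomposition into star-shaped pieces. Our compactness argument follows Billingsley and Topsøe (1967) and Cuevas et al. (2012). Our entropy estimate is derived from Bronshtein (1976); see Cockreham and Gao (2018) for sets of positive reach. Pydi and Jog (2021) connect Strassen's theorem with adversarial risk.

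**Large deviations and likelihood ratios.** Conditioning on a rare event and applying the chain rule is classical (Csiszár, 1984; Dupuis and Ellis, 1997). We also use the duality of Honda and Takemura (2010). Reducing a likelihood problem to chaining over level sets follows Kur et al. (2019). The additional difficulty here is to preserve the exact rate $r$, although conditioning on failure destroys the density bound. The empty-cell construction in our lower bound is in the style of Dudley (1982).

## 2 Preliminaries: Certificates under corruption

Let $\mathcal D$ be a distribution on a compact set $\mathcal Z\subset\mathbb R^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $B_\eta$ for its closed ball of radius $\eta$ about the origin. Each loss $\ell(\theta,\cdot)$, $\theta\in\Theta$, is bounded and Borel. Nothing is assumed about $\Theta$.

The clean sample $Z_1,\dots,Z_n$ is IID from $\mathcal D$, with empirical distribution $P_n$. An adversary inspects it and replaces at most $\alpha'n$ points by other points of $\mathcal Z$. The learner observes the resulting empirical distribution $\mathcal D_n$.

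Let $0\in\mathcal N'\subseteq\mathcal N$ be compact sets, where $\mathcal N'$ is the actual attack set. A test distribution is *admissible* if it is the law of some $Z'\in\mathcal Z$ with $Z'-Z\in\mathcal N'$ almost surely and $Z\sim\mathcal D$. The attacker may know the model, so $\mathcal L_{\rm test}(\theta)$ denotes the supremum of the expected loss over admissible distributions.

For $\alpha'\le\alpha\le1$ and $r>0$, BLV define

$$
\begin{aligned}
\mathrm{LP}_{\mathcal N}(P,Q)&=\inf\{\Pr(Z'-Z\notin\mathcal N):Z\sim P,\ Z'\sim Q\},\\
\mathcal U(\mathcal D_n)&=\{\mathcal D'':\exists\mathcal D',\ \mathrm{LP}_{\mathcal N}(\mathcal D_n,\mathcal D')\le\alpha,\ \mathrm{KL}(\mathcal D',\mathcal D'')\le r\},\\
\mathcal L_{\rm HR}(\theta)&=\sup\{\mathbb E_{\mathcal D''}[\ell(\theta,Z)]:\mathcal D''\in\mathcal U(\mathcal D_n)\}.
\end{aligned}
$$

The *failure event* $F_n$ consists of the clean samples for which some permitted poisoning and some $\theta$ give $\mathcal L_{\rm HR}(\theta)<\mathcal L_{\rm test}(\theta)$. Upper bounds on probabilities refer to outer probability, and lower bounds to inner probability.

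Classification with attacks on covariates only fits this setting. Translate the finitely many classes far enough apart in the covariate space that no perturbation connects two of them. Then $d$ is the covariate dimension.

We write $\mathrm{kl}(x,y)$ for the KL divergence between Bernoulli laws of means $x$ and $y$. We use the theorem of Strassen (1965) in the following form (Villani, 2003, Theorem 1.27):

$$\mathrm{LP}_{\mathcal N}(P,Q)=\sup_{A\subseteq\mathcal Z\text{ compact}}\big[Q(A)-P(A-\mathcal N)\big].\tag{2}$$

## 3 Attackable sets and generalization

Suppose a model has high loss on a set $A$. The points that can be moved into $A$ form the *attackable set* $A-\mathcal N=\{a-x:a\in A,\ x\in\mathcal N\}$. The set $A$ is arbitrary, but $A-\mathcal N$ is a union of translates of one fixed set. This regularity can do the work of a margin.

**Rim mass.** The only obstacle is mass that is barely attackable, since a model may then protect the training points without protecting their neighbors. Let $\mathcal D_c$ be the atomless part of $\mathcal D$, and define the *rim mass*

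$$\kappa=\sup_{A\subseteq\mathcal Z\text{ compact}}\mathcal D_c\big((A-\mathcal N')\setminus(A-\operatorname{int}\mathcal N)\big).$$

A large deviation can inflate this mass. Set

$$\psi_r(k)=\max\{x\in[k,1]:\mathrm{kl}(x,k)\le r\}.$$

Then $\psi_r(0)=0$, and $\psi_r$ is upper semicontinuous because $\mathrm{kl}$ is lower semicontinuous. By data processing,

$$\mathrm{KL}(Q,\mathcal D)\le r\ \text{ and }\ \mathcal D(S)\le k\quad\Longrightarrow\quad Q(S)\le\psi_r(k).\tag{3}$$

**Smoothness.** A *convex body* is a compact convex set with nonempty interior. We call a convex body $\mathcal N$ *$s$-smooth*, for $s\in[1,2]$, if there is $C_0$ such that every boundary point $x$ has a supporting hyperplane on which

$$\operatorname{dist}(y,\mathcal N)\le C_0|y-x|^s.$$

Every convex body is $1$-smooth. For $1<q<\infty$, the $\ell_q$ ball is $\min(q,2)$-smooth, because the gradient of $\|\cdot\|_q^q$ is locally Hölder of order $\min(q,2)-1$. Put

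$$p=\frac{d-1}{s},\qquad\gamma=\frac p{p+1}.$$

For $\ell_q$ balls we always use the following values.

| Attack norm | $s$ | $\gamma$ |
|---|---|---|
| $\ell_q$, $1\le q\le2$ | $q$ | $(d-1)/(d-1+q)$ |
| $\ell_q$, $2\le q<\infty$ | $2$ | $(d-1)/(d+1)$ |
| $\ell_\infty$ | $1$ | $1-1/d$ |

Write $\mathcal N_\eta=\{x:x+B_\eta\subseteq\mathcal N\}$. The following lemma is proved in Appendix B.

**Lemma 3.1.** *Let $\mathcal N$ be an $s$-smooth convex body. There is $C=C(\mathcal Z,\mathcal N,s)$ such that:*

1. *For every $A\subseteq\mathcal Z$, the set $(A-\mathcal N)\setminus(A-\operatorname{int}\mathcal N)$ has finite $(d-1)$-dimensional Hausdorff measure.*
2. *For each $\eta\in(0,1]$, there is a family of at most $\exp(C\eta^{-p})$ Borel sets which, for every $A\subseteq\mathcal Z$, has a member $V$ with*
$$A-\mathcal N_\eta\subseteq V\subseteq A-\mathcal N,\qquad\operatorname{vol}\big((A-\mathcal N)\setminus V\big)\le C\eta.$$

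## 4 A certificate without margins

Our first result, proved in Appendix A, says that unused poisoning budget only has to absorb the inflated rim mass.

**Theorem 4.1 (Robustness certificate).** *Suppose that $\alpha-\alpha'>\psi_r(\kappa)$. There is $n_0$, independent of the loss and of $\Theta$, such that the following holds for $n\ge n_0$. With probability at least $1-e^{-rn}$, whatever the poisoning, $\mathcal U(\mathcal D_n)$ contains every admissible test distribution. In particular, for $n\ge n_0$,*

$$\Pr\big(\mathcal L_{\rm HR}(\theta)\ge\mathcal L_{\rm test}(\theta)\ \ \forall\theta\in\Theta\big)\ge1-e^{-rn}.$$

If $\mathcal N'\subset\operatorname{int}\mathcal N$, then $\kappa=0$ and $n_0$ can be chosen independently of $\mathcal D$. This recovers the theorem of BLV. Lemma 3.1(1) gives a second case in which $\kappa=0$.

**Corollary 4.2 (No evasion margin).** *Let $\mathcal N'=\mathcal N$ be a convex body and let $\alpha'<\alpha$. Suppose that $\mathcal D_c$ vanishes on sets of finite $(d-1)$-dimensional Hausdorff measure, as it does for any mixture of a density and atoms. Then $\Pr(F_n)\le e^{-rn}$ for all large $n$.*

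We next remove the poisoning margin as well. One restriction then becomes necessary (Theorem 5.2(c)): the certificate must improve on the trivial bound $\sup_z\ell(\theta,z)$ by some amount. For $\tau\in(0,1]$, call the certificate of $\theta$ *$\tau$-non-vacuous* if

$$\mathcal L_{\rm HR}(\theta)\le(1-\tau)\sup_z\ell(\theta,z)+\tau\inf_z\ell(\theta,z).$$

For a nonconstant 0–1 loss, this says that the certified error is at most $1-\tau$. The condition does not involve $\mathcal D$. Let $F_n(\tau)\subseteq F_n$ be the event that some $\tau$-non-vacuous certificate fails.

**Theorem 4.3 (No margins).** *Let $\mathcal N$ be an $s$-smooth convex body with $d>s+1$, and let $\mathcal D$ have a density bounded by $b$. Allow $\mathcal N'=\mathcal N$ and $\alpha'=\alpha\ge0$. There is $C=C(\mathcal Z,\mathcal N,s,b)$ such that, for all $n$, $r$, $\alpha$ and $\tau$,*

$$\Pr(F_n(\tau))\le\exp\big(-rn+C(n/\tau)^\gamma\big).$$

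Confidence $1-\beta$ is thus obtained with $r=C\tau^{-\gamma}n^{\gamma-1}+n^{-1}\log(1/\beta)$. This radius has order $n^{-2/(d+1)}$ for $\ell_2$ attacks and $n^{-1/d}$ for $\ell_\infty$ attacks.

When both margins are present, no assumption on $\mathcal D$ is needed.

**Theorem 4.4 (Sample size with margins).** *Let $\mathcal N$ be an $s$-smooth convex body. Suppose that $\mathcal N'+B_\eta\subseteq\mathcal N$ for some $\eta\in(0,1]$, and that $\delta=\alpha-\alpha'>0$. There is $C=C(\mathcal Z,\mathcal N,s)$ such that, for every $\mathcal D$ and $r$,*

$$\Pr(F_n)\le e^{-rn}\qquad\text{whenever}\qquad n\ge\frac{C\eta^{-p}+2\log(2/\delta)}{\delta^2}.$$

For fixed $\delta$ and $r$ and a full-dimensional domain, bound (1) says nothing until $n$ has order $\eta^{-d}\log(1/\eta)$. Theorem 4.4 needs order $\eta^{-(d-1)}$ for any convex body, and $\eta^{-(d-1)/2}$ for a Euclidean ball. Both finite sample theorems are proved in Appendix C.

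## 5 Tightness of the certificate

In this section the losses range over all continuous functions from $\mathcal Z$ to $[0,1]$. Proofs are in Appendix D.

**Theorem 5.1 (Characterization).** *Let $\mathcal N'=\mathcal N$ be the ball of a strictly convex norm. Suppose that $\operatorname{supp}\mathcal D+\mathcal N\subseteq\mathcal Z$ and $\alpha'=0$.*

- *If $\kappa=0$, then for all $\alpha,r>0$ we have $\Pr(F_n)\le e^{-rn}$ for large $n$.*
- *If $\kappa>0$, then for all sufficiently small $\alpha,r>0$ we have $\Pr(F_n)\to1$.*

**Theorem 5.2 (Lower bounds).** *Let $\mathcal N$ be an $\ell_q$ ball, $1\le q\le\infty$, and let $\mathcal Z$ be a sufficiently large ball. Fix $r>0$ and $\alpha\in[0,1)$.*

*(a) Let $\mathcal N'=\mathcal N$ and $\alpha'=0$. For every $\kappa\in(0,1)$ with $\alpha<\psi_r(\kappa)$, some distribution of rim mass $\kappa$ satisfies $\liminf_n n^{-1}\log\Pr(F_n)>-r$.*

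*(b) Let $\mathcal N'=\mathcal N$ and $\alpha'=\alpha$. There are $c,\tau>0$ and a distribution with bounded density such that $\Pr(F_n(\tau))\ge\exp(-rn+cn^\gamma)$ for all large $n$.*

*(c) If $\alpha=0$ in (b), then $\Pr(F_n)=1$ for every $n$.*

*(d) Let $\alpha'=0$. There is $c>0$ such that, for every small $\eta$, some $\mathcal D$ and some $\mathcal N'$ with $\mathcal N'+B_\eta\subseteq\mathcal N$ satisfy $\Pr(F_n)=1$ for all $n\le c\eta^{-p}$.*

Hence the threshold $\psi_r(\kappa)$, the correction $n^\gamma$ and the sample size $\eta^{-p}$ cannot be improved in general.

## 6 Discussion & Conclusion

Training at the radius of the attack is certified when the data have a density, because the attack itself regularizes the loss. Theorem 5.1 shows that lower-dimensional data can require a margin.

Our constants depend on the dimension, and the bounds are not numerically informative for image benchmarks. Theorem 5.2 shows that the dimension cannot be removed from the exponents without further assumptions. We have not determined the sharp correction when $d\le s+1$, nor an exact analogue of Theorem 5.1 for norms that are not strictly convex.

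## References

- Bennouna, A., Lucas, R., and Van Parys, B. (2023). Certified robust neural networks: Generalization and corruption resistance. *ICML*. arXiv:2303.02251.
- Bennouna, A., Van Parys, B., and Lucas, R. (2022). Holistic robust data-driven decisions. arXiv:2207.09560.
- Billingsley, P. and Topsøe, F. (1967). Uniformity in weak convergence. *Z. Wahrsch. Verw. Gebiete* 7.
- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
- Cockreham, J. and Gao, F. (2018). Metric entropy of classes of sets with positive reach. *Constr. Approx.* 47.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- Cuevas, A., Fraiman, R., and Pateiro-López, B. (2012). On statistical properties of sets fulfilling rolling-type conditions. *Adv. Appl. Probab.* 44.
- Dudley, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* 61.
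- Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley.
- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Jog, V. (2020). Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568.
- Kur, G., Dagan, Y., and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
- Liu, S., Wang, Y., Zhu, Y., Miao, Y., and Gao, X.-S. (2025). Provable robust overfitting mitigation in Wasserstein distributionally robust optimization. *ICLR*. arXiv:2503.04315.
- Liu, Z., Van Parys, B., and Lam, H. (2023). Smoothed f-divergence distributionally robust optimization. arXiv:2306.14041.
- Pydi, M. S. and Jog, V. (2021). Adversarial risk via optimal transport and optimal couplings. *IEEE Trans. Inform. Theory* 67.
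- Stachó, L. L. (1976). On the volume function of parallel sets. *Acta Sci. Math. (Szeged)* 38.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Van Parys, B., Mohajerin Esfahani, P., and Kuhn, D. (2021). From data to decisions: Distributionally robust optimization is optimal. *Management Sci.* 67.
- Villani, C. (2003). *Topics in Optimal Transportation.* AMS.

## A Proof of the robustness certificate

We use the following construction twice. For a Borel set $E\subseteq\mathcal Z^n$ of positive probability, let $\mu=\mathcal D^{\otimes n}(\cdot\mid E)$. Under $\mu$, let $Q_i=\varphi_i\mathcal D$ be the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. Choose $\varphi_i$ jointly Borel and a probability density for every history. The chain rule gives

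$$-\log\Pr(E)=\mathrm{KL}(\mu,\mathcal D^{\otimes n})=\mathbb E_\mu\sum_{i=1}^n\mathrm{KL}(Q_i,\mathcal D).\tag{4}$$

**Lemma A.1.** *Let $\mathcal V$ be a finite family of Borel sets and let $k\in[0,1]$. Suppose that every compact $A\subseteq\mathcal Z$ has some $V\in\mathcal V$ with*

$$V\subseteq A-\mathcal N,\qquad\mathcal D\big((A-\mathcal N')\setminus V\big)\le k.$$

*If $\beta>0$ and $\alpha-\alpha'\ge\psi_r(k)+2\beta$, then the conclusion of Theorem 4.1 holds with $n_0=\log(|\mathcal V|/\beta)/(2\beta^2)$.*

*Proof.* Let $E$ be the event that no distribution $Q$ satisfies

$$\mathrm{KL}(Q,\mathcal D)\le r,\qquad Q(V)\le P_n(V)+2\beta\quad\forall V\in\mathcal V.\tag{5}$$

It depends on finitely many counts, so it is Borel. We claim that $\Pr(E)\le e^{-rn}$.

Assume $\Pr(E)>0$ and put $\bar Q=\frac1n\sum_iQ_i$. Under $\mu$, the variables $Q_i(V)-\mathbf 1_V(Z_i)$ are martingale differences with conditional range at most one. By the Azuma–Hoeffding inequality, with $\mu$-probability at least $1-|\mathcal V|e^{-2n\beta^2}\ge1-\beta$,

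$$\bar Q(V)\le P_n(V)+\beta\quad\forall V\in\mathcal V.$$

In that case $Q=(1-\beta)\bar Q+\beta\mathcal D$ satisfies the second condition in (5). On $E$ it must violate the first, so convexity gives $\mathrm{KL}(\bar Q,\mathcal D)>r/(1-\beta)$. By (4) and convexity again,

$$-\log\Pr(E)\ge n\,\mathbb E_\mu\mathrm{KL}(\bar Q,\mathcal D)\ge nr.$$

Outside $E$, take $Q$ as in (5). An admissible $\mathcal D_{\rm test}$ is the image of $\mathcal D$ under a Markov kernel that moves $\mathcal D$-almost every point by a vector in $\mathcal N'$. Let $Q'$ be the image of $Q$ under the same kernel. Data processing gives $\mathrm{KL}(Q',\mathcal D_{\rm test})\le r$. For compact $A$, using $Q\ll\mathcal D$ and (3),

$$Q'(A)\le Q(A-\mathcal N')\le Q(V)+\psi_r(k)\le P_n(A-\mathcal N)+\alpha-\alpha'\le\mathcal D_n(A-\mathcal N)+\alpha.$$

By (2), $\mathrm{LP}_{\mathcal N}(\mathcal D_n,Q')\le\alpha$. Hence $\mathcal D_{\rm test}\in\mathcal U(\mathcal D_n)$. ∎

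*Proof of Theorem 4.1.* The hypothesis forces $\kappa<1$. By upper semicontinuity, choose $\varepsilon,\beta>0$ with $\psi_r(\kappa+2\varepsilon)+2\beta\le\alpha-\alpha'$. Choose a finite set $S$ such that the atoms of $\mathcal D$ outside $S$ have total mass at most $\varepsilon$.

Let $A\subseteq\mathcal Z$ be nonempty and compact. As $\eta\downarrow0$, the sets $O=A-\mathcal N'+B_\eta$ decrease to $A-\mathcal N'$, and the sets $I=A-\mathcal N_\eta$ increase to $A-\operatorname{int}\mathcal N$. Fix $\eta=\eta(A)>0$ with $\mathcal D_c(O\setminus I)\le\kappa+\varepsilon$.

Every compact $A'$ within Hausdorff distance $\eta$ of $A$ satisfies $A'-\mathcal N'\subseteq O$ and $I\subseteq A'-\mathcal N$. Therefore

$$V=I\cup\big(S\cap(A'-\mathcal N)\big)$$

is contained in $A'-\mathcal N$ and satisfies $\mathcal D((A'-\mathcal N')\setminus V)\le\kappa+2\varepsilon$.

The nonempty compact subsets of $\mathcal Z$ form a compact space in the Hausdorff metric, so finitely many of these neighborhoods cover it. Each contributes at most $2^{|S|}$ sets $V$. Add the empty set and apply Lemma A.1.

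If $\mathcal N'\subset\operatorname{int}\mathcal N$, the family can be chosen independently of $\mathcal D$. Take $\eta$ with $\mathcal N'+B_\eta\subseteq\mathcal N$, and partition $\mathcal Z$ into finitely many Borel cells of diameter at most $\eta$. The union $V$ of the cells meeting $A-\mathcal N'$ works with $k=0$. ∎

## B Geometry of attackable sets

We use the theorem of Bronshtein (1976); see van der Vaart and Wellner (1996, Corollary 2.7.10). It states that the convex functions on $[-1,1]^{d-1}$ that are $\Lambda$-Lipschitz and bounded by $\Lambda$ in absolute value have a uniform $\varepsilon$-net of log-cardinality at most $C_d(\Lambda/\varepsilon)^{(d-1)/2}$.

*Proof of Lemma 3.1.* Translating $\mathcal N$ translates all the sets involved by one vector. We may thus assume that $B_{2\rho}\subseteq\mathcal N$ for some $\rho>0$. Cover $\mathcal Z$ by finitely many balls of radius $\rho$. Both claims survive a bounded number of unions, so it suffices to treat nonempty $A$ inside one ball, which we center at the origin.

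For $a\in B_\rho$ we have $B_\rho\subseteq a-\mathcal N\subseteq B_R$ for a fixed $R$. Define

$$g_a(z)=\inf\{t>0:z\in t(a-\mathcal N)\},\qquad g=\inf_{a\in A}g_a.$$

These functions are positively homogeneous, $1/\rho$-Lipschitz and at least $|z|/R$. Moreover,

$$\{g<1\}=A-\operatorname{int}\mathcal N\subseteq A-\mathcal N\subseteq\{g\le1\}.$$

The set $\{g=1\}$ is the image of the unit sphere under the Lipschitz map $u\mapsto u/g(u)$. This proves the first claim, and shows that $A-\mathcal N$ is Lebesgue measurable.

For the second claim, let $\Sigma$ be the boundary of $[-1,1]^d$. For $x\in\Sigma$, smoothness provides a supporting hyperplane of $a-\mathcal N$ at $x/g_a(x)$. Write it as $\{\langle v_{a,x},\cdot\rangle=1\}$. Then $|v_{a,x}|\le1/\rho$ and $\langle v_{a,x},x\rangle=g_a(x)$. We claim that

$$g_a(y)\le\langle v_{a,x},y\rangle+C_1|y-x|^s\qquad\forall y\in\Sigma.\tag{6}$$

If $|y-x|\le\rho/(2R)$, then $\lambda=\langle v_{a,x},y\rangle$ lies in $[1/(2R),\sqrt d/\rho]$. The point $y/\lambda$ lies on the hyperplane, within $C|y-x|$ of $x/g_a(x)$. Smoothness gives $g_a(y/\lambda)\le1+C|y-x|^s$, and (6) follows. For larger $|y-x|$, it suffices to increase $C_1$.

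For $\sigma\in(0,1]$, put

$$\tilde g(y)=\inf_{a\in A,\ x\in\Sigma}\big[\langle v_{a,x},y\rangle+C_1\sigma^{s-2}|y-x|^2\big].$$

Taking $x=y$ gives $\tilde g\le g$ on $\Sigma$. Inequality (6) and the bound $t^s\le\sigma^s+\sigma^{s-2}t^2$ give $g\le\tilde g+C_1\sigma^s$ there.

The function $C_1\sigma^{s-2}|y|^2-\tilde g(y)$ is a supremum of affine functions whose coefficients are $O(\sigma^{s-2})$. Apply Bronshtein's theorem on each facet of $\Sigma$, with $\Lambda=C\sigma^{s-2}$ and $\varepsilon=\sigma^s$. We obtain a family of at most $\exp(C\sigma^{-(d-1)})$ Borel functions on $\Sigma$, independent of $A$, one of which satisfies

$$g\le\hat g\le g+C\sigma^s.$$

Take $\sigma^s$ to be a small constant multiple of $\eta$. Since $g\ge1/R$ on $\Sigma$, this ensures $\hat g<(1+\eta/R)g$, and the family has log-cardinality at most $C\eta^{-p}$. Extend $\hat g$ homogeneously and put $V=\{\hat g<1\}$. Then

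$$\{g\le(1+\eta/R)^{-1}\}\subseteq V\subseteq\{g<1\}.$$

If $z\in a-\mathcal N_\eta$, then $z+B_\eta\subseteq a-\mathcal N$ and $|z|\le R$, so $(1+\eta/R)z\in a-\mathcal N$. Thus $A-\mathcal N_\eta\subseteq V$. Finally, homogeneity gives

$$\operatorname{vol}\big((A-\mathcal N)\setminus V\big)\le\big(1-(1+\eta/R)^{-d}\big)\operatorname{vol}(B_R)\le C\eta.\qquad∎$$

## C Proof of the finite sample certificates

*Proof of Theorem 4.4.* We have $\mathcal N'\subseteq\mathcal N_\eta$. Apply Lemma A.1 to the family of Lemma 3.1(2), with $k=0$ and $\beta=\delta/2$. ∎

Theorem 4.3 rests on a likelihood ratio inequality. Its proof truncates the conditional densities $\varphi_i$ at a different height for each level set. The total cost of these truncations is paid by the entropy in (4), with coefficient exactly one.

**Lemma C.1.** *Let $p>1$, $\gamma=p/(p+1)$ and $H,M\ge1$. Let $\mathcal C$ be a class of $\mathcal D$-measurable sets. Suppose that for each $\varepsilon\in(0,1]$ there is a family of at most $\exp(H\varepsilon^{-p})$ Borel sets such that every $U\in\mathcal C$ contains a member $V$ with $\mathcal D(U\setminus V)\le\varepsilon$.*

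*Let $\mathcal G$ consist of the functions $g:\mathcal Z\to[0,M]$ with $\int g\,d\mathcal D\le1$ and $\{g<t\}\in\mathcal C$ for all $t>0$. Then, for all real $u$,*

$$\Pr\Big(\exists g\in\mathcal G:\sum_{i=1}^n\log g(Z_i)\ge u\Big)\le\exp\big(-u+C_pH^{1-\gamma}(nM)^\gamma\big).$$

*Proof.* Let $E$ be a Borel superset of the event with the same outer probability, which we may assume positive. Take $\mu$, $Q_i$ and $\varphi_i$ as in (4).

We first construct nonnegative variables $W_t$, jointly measurable in $t>0$ and the sample, such that

$$\sum_i\Big[\int_U\min(\varphi_i,t)\,d\mathcal D-\mathbf 1_U(Z_i)\Big]\le W_t\quad\forall U\in\mathcal C,\qquad\mathbb E_\mu W_t\le C_pH^{1-\gamma}(nt)^\gamma.\tag{7}$$

Put $m=nt$. If $m\le H$, take $W_t=m$. Otherwise let $w_i=\min(1,t/\varphi_i)$, so that $w_i\varphi_i=\min(\varphi_i,t)$. For Borel $f$ with $|f|\le1$, define

$$S(f)=\sum_i\Big[\int fw_i\varphi_i\,d\mathcal D-f(Z_i)w_i(Z_i)\Big].$$

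We have $w_i^2\varphi_i\le t$, and $e^x\le1+x+x^2$ for $|x|\le1$. Successive conditioning therefore gives

$$\mathbb E_\mu e^{\lambda S(f)}\le\exp\Big(\lambda^2m\int f^2d\mathcal D\Big),\qquad0<\lambda\le1.$$

By Jensen's inequality, any finite family $\mathcal F$ of such functions satisfies

$$\mathbb E_\mu\max_{f\in\mathcal F}S(f)\le\frac{\log|\mathcal F|}{\lambda}+\lambda m\max_{f\in\mathcal F}\int f^2d\mathcal D.\tag{8}$$

Let $\varepsilon_k=2^{-k}$, and let $J\ge1$ be the least integer with $\varepsilon_J\le(H/m)^{1/(p+1)}$. For $U\in\mathcal C$ and $k\ge1$, let $U_k\subseteq U$ be its approximation at precision $\varepsilon_k$, and set $U_0=\emptyset$. Let $\mathcal F_k$ consist of zero and all differences $\mathbf 1_{U_k}-\mathbf 1_{U_{k-1}}$. Then $\log|\mathcal F_k|\le3H\varepsilon_k^{-p}$, and $\int f^2d\mathcal D\le3\varepsilon_k$ on $\mathcal F_k$.

The sum in (7) is at most $m\varepsilon_J+S(\mathbf 1_{U_J})$. We may therefore take

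$$W_t=m\varepsilon_J+\sum_{k=1}^J\max_{f\in\mathcal F_k}S(f).$$

Applying (8) with $\lambda=(\varepsilon_J/\varepsilon_k)^{(p+1)/2}$ at level $k$ gives

$$\mathbb E_\mu W_t\le m\varepsilon_J+3\big(H\varepsilon_J^{-p}+m\varepsilon_J\big)\sum_{k=1}^J2^{-(J-k)(p-1)/2}\le C_pH^{1-\gamma}m^\gamma.$$

This proves (7).

Next, for numbers $\varphi\ge0$ and $g\in[0,M]$,

$$\int_g^M\min(\varphi,t)\frac{dt}t\ \ge\ \int_0^M\min(\varphi,t)\frac{dt}t-g\ \ge\ \varphi+\varphi\log\frac M\varphi-g.\tag{9}$$

The last step is an equality if $\varphi\le M$, and follows from $\log x\le x-1$ otherwise.

Let $g\in\mathcal G$ be positive at all sample points. Using (7) with $U=\{g<t\}$, then Tonelli's theorem and (9), we find

$$
\begin{aligned}
\sum_i\log g(Z_i)&=n\log M-\int_0^M\sum_i\mathbf 1\{g(Z_i)<t\}\frac{dt}t\\
&\le n\log M-\sum_i\int\Big(\varphi_i+\varphi_i\log\frac M{\varphi_i}-g\Big)d\mathcal D+\int_0^MW_t\frac{dt}t\\
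&\le\sum_i\mathrm{KL}(Q_i,\mathcal D)+\int_0^MW_t\frac{dt}t.
\end{aligned}
$$

The last expression is Borel and is at least $u$ on the event in the statement. By the choice of $E$, it is at least $u$ with $\mu$-probability one. Taking expectations and using (4) and (7),

$$u\le-\log\Pr(E)+C_p\gamma^{-1}H^{1-\gamma}(nM)^\gamma.\qquad∎$$

*Proof of Theorem 4.3.* The assumption $d>s+1$ means that $p>1$. By Lemma 3.1 and the density bound, Lemma C.1 applies to

$$\mathcal C=\{(A-\mathcal N)\cap\mathcal Z:A\subseteq\mathcal Z\}$$

with $H=H(\mathcal Z,\mathcal N,s,b)$. This class contains $\emptyset$ and $\mathcal Z$. Take $M=1/\tau$. It suffices to show that on $F_n(\tau)$ some $g\in\mathcal G$ satisfies $\sum_i\log g(Z_i)\ge nr$.

Fix a poisoning and a loss $\ell=\ell(\theta,\cdot)$ whose $\tau$-non-vacuous certificate fails. This loss is not constant, so we may normalize it to have infimum $0$ and supremum $1$. Put

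$$h(z)=1-\sup\{\ell(z'):z'\in(z+\mathcal N)\cap\mathcal Z\},\qquad v=1-\mathcal L_{\rm HR}(\theta)\ge\tau.$$

The sublevel sets $\{h<t\}=(\{\ell>1-t\}-\mathcal N)\cap\mathcal Z$ belong to $\mathcal C$. Also $\int h\,d\mathcal D\le1-\mathcal L_{\rm test}(\theta)<v$. Hence

$$g_\lambda=1-\lambda+\lambda h/v\in\mathcal G\qquad\forall\lambda\in[0,1].$$

Among these functions, let $g$ maximize $\frac1n\sum_i\log g(Z_i)$, and call the maximum $L$. Since $g_0=1$, we have $L\ge0$, so every $g(Z_i)$ is positive. The directional derivatives toward $g_0$ and $g_1$ are nonpositive, which gives

$$\frac1n\sum_i\frac1{g(Z_i)}\le1,\qquad\frac1n\sum_i\frac{h(Z_i)}{g(Z_i)}\le v.\tag{10}$$

Suppose that $L<r$. Put $c=e^{L-r}<1$, $\omega_i=c/(ng(Z_i))$ for $i\ge1$, and $\omega_0=1-\sum_{i\ge1}\omega_i>0$. For $\xi>0$, choose $z_i'\in(Z_i+\mathcal N)\cap\mathcal Z$ with $1-\ell(z_i')\le h(Z_i)+\xi$, and $z_0'\in\mathcal Z$ with $1-\ell(z_0')\le\xi$. Define

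$$\mathcal D'=\frac1n\sum_{i=1}^n\delta_{z_i'},\qquad\mathcal D''=\sum_{i=0}^n\omega_i\delta_{z_i'}.$$

Coupling the $i$th observed point with $z_i'$ gives $\mathrm{LP}_{\mathcal N}(\mathcal D_n,\mathcal D')\le\alpha'\le\alpha$. Data processing gives $\mathrm{KL}(\mathcal D',\mathcal D'')\le L-\log c=r$. Thus $\mathcal D''\in\mathcal U(\mathcal D_n)$, and (10) yields

$$v\le\int(1-\ell)\,d\mathcal D''\le cv+\xi.$$

This is false for small $\xi$. Hence $L\ge r$. ∎

## D Proof of tightness

All the lower bounds use one criterion for failure.

**Lemma D.1.** *Suppose that $A\subseteq\mathcal Z$ is compact and*

$$\mathcal D_n(A-\mathcal N)+\alpha\le x<y\le\mathcal D(A-\mathcal N'),\qquad\mathrm{kl}(x,y)>r.$$

*Then some continuous loss with minimum $0$ and maximum $1$ has $\mathcal L_{\rm HR}<y\le\mathcal L_{\rm test}$.*

*Proof.* For small $\xi>0$, the set $A^\xi=(A+B_\xi)\cap\mathcal Z$ satisfies $\mathcal D_n(A^\xi-\mathcal N)=\mathcal D_n(A-\mathcal N)<1$. In particular, $A^\xi\ne\mathcal Z$. Take $\ell=(1-\operatorname{dist}(\cdot,A)/\xi)_+$.

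By (2), every $\mathcal D'$ in the definition of $\mathcal U(\mathcal D_n)$ has $\mathcal D'(A^\xi)\le x$. Data processing then gives

$$\mathcal L_{\rm HR}\le\max\{y'\ge x:\mathrm{kl}(x,y')\le r\}<y.$$

On the other hand, the attacker can move each $z\in A-\mathcal N'$ to the lexicographically smallest point of $(z+\mathcal N')\cap A$. This map is Borel, so $\mathcal L_{\rm test}\ge y$. ∎

From here on, the attack sets are symmetric.

*Proof of Theorem 5.1.* The first claim follows from Theorem 4.1. For the second, take a compact $A$ whose rim $(A+\mathcal N)\setminus(A+\operatorname{int}\mathcal N)$ has positive $\mathcal D_c$-measure. We construct a compact $A_1\subseteq\mathcal Z$ and a Borel set $G\subseteq W:=A_1+\mathcal N$ such that

$$\mathcal D(G)>0,\qquad\mathcal D\big(G\cap(a+\mathcal N)\big)=0\quad\forall a\in A_1.\tag{11}$$

If $\mathcal D_c(a+\partial\mathcal N)=0$ for all $a\in A$, take $A_1=A$ and let $G$ be the rim with the atoms of $\mathcal D$ removed.

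Otherwise, some set $S=(a_0+\partial\mathcal N)\cap\operatorname{supp}\mathcal D$ has positive $\mathcal D_c$-measure. Take $A_1=\{2z-a_0:z\in S\}\subseteq\mathcal Z$, and let $G$ be $S$ with the atoms removed. By strict convexity, the ball $2z-a_0+\mathcal N$ meets $a_0+\mathcal N$ only at $z$. So (11) holds in both cases.

Given the sample, put

$$A_2=A_1\setminus\bigcup_{i:\,Z_i\in G}(Z_i+\mathcal N).$$

By (11), each fixed $a\in A_1$ belongs to $A_2$ almost surely. Choose a Borel map $a:W\to A_1$ with $z\in a(z)+\mathcal N$. By Fubini's theorem, almost surely $a(z)\in A_2$ for $\mathcal D$-almost every $z\in W$. Hence $\mathcal D(A_2+\mathcal N)=\mathcal D(W)$ almost surely.

Since $A_2$ is $\sigma$-compact, it then contains a compact $A_3$ with

$$\mathcal D(A_3+\mathcal N)\ge\mathcal D(W)-\mathcal D(G)/3.$$

No sample point in $G$ belongs to $A_3+\mathcal N$. By the law of large numbers, with probability tending to one,

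$$P_n(A_3+\mathcal N)\le P_n(W\setminus G)\le\mathcal D(W)-2\mathcal D(G)/3.$$

Pinsker's inequality and Lemma D.1 give failure whenever $\alpha+\sqrt{r/2}<\mathcal D(G)/3$. ∎

*Proof of Theorem 5.2.* There are $x_0\in\partial\mathcal N$ and $c_0>0$ such that, with $e=x_0/|x_0|$,

$$\langle e,x_0-x\rangle\ge c_0|x-x_0|^s\qquad\forall x\in\mathcal N.\tag{12}$$

By scaling, it suffices to check this for the unit ball.

- For $2\le q<\infty$, take $x_0$ of largest Euclidean norm. Then $|x-x_0|^2\le2\langle x_0,x_0-x\rangle$.
- For $q=\infty$, take $x_0=(1,\dots,1)$. Then $|x-x_0|\le\langle x_0,x_0-x\rangle$.
- For $1\le q<2$, take $x_0=(1,0,\dots,0)$. Since $\sum_{j\ge2}|x_j|^q\le1-|x_1|^q\le q(1-x_1)$, we get $|x-x_0|^q\le\|x-x_0\|_q^q\le4(1-x_1)$.

Let $\Gamma$ be a unit $(d-1)$-cube in $e^\perp$, and let $K=\Gamma+[0,1]e$. Take a point $z_*$ at distance more than $2\operatorname{diam}\mathcal N$ from $K$. We assume that $\mathcal Z$ contains $(K\cup\{z_*\})+2\mathcal N$.

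**(a)** Let $\mathcal D=\kappa\,\mathrm{Unif}(\Gamma)+(1-\kappa)\delta_{z_*}$. By (12), for $z\in\Gamma$ the translate $z-x_0+\mathcal N$ meets $e^\perp$ only at its boundary point $z$. So $\Gamma$ lies in the rim of $\Gamma-x_0$, and the rim mass is exactly $\kappa$.

Suppose that $P_n(\Gamma)>\alpha$. Let $\Gamma'\subset\Gamma$ be a compact set of nearly full measure that avoids the sample, and put $A=\{z_*\}\cup(\Gamma'-x_0)$. Lemma D.1 applies with $x=1-P_n(\Gamma)+\alpha<1$ and $y$ close enough to one. Therefore

$$\Pr(F_n)\ge\Pr\big(\mathrm{Bin}(n,\kappa)>\alpha n\big)=\exp\big(-n\,\mathrm{kl}(\max(\alpha,\kappa),\kappa)+o(n)\big).$$

The rate is below $r$ because $\alpha<\psi_r(\kappa)$.

**(b)** Choose $u\in(\alpha,1)$ with $\mathrm{kl}(\alpha,u)>r$. Put $\tau=(1-u)/2$ and

$$\mathcal D=u\,\mathrm{Unif}(z_*+\mathcal N)+(1-u)\,\mathrm{Unif}(K).$$

For $z\in\Gamma$ and small $w>0$, let $a_z=z+we-x_0$, and consider the cap $(a_z+\mathcal N)\cap\{\langle e,\cdot\rangle\ge0\}$. By (12), it has height $w$ and diameter $O(w^{1/s})$. Its volume is thus $O(w^{1+p})$.

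The volume is also at least $cw^{1+p}$. Indeed, the smoothness inequality holds on $x_0+e^\perp$: this is the unique supporting hyperplane at $x_0$ if $s>1$, and any supporting hyperplane works if $s=1$. Consequently $(1-t)(x_0+v)\in\mathcal N$ whenever $v\perp e$ and $C|v|^s\le t\le1/2$. Integrating these cross-sections over $0\le t\le w/|x_0|$ gives the bound.

Take $w=n^{-1/(p+1)}$. A grid in $\Gamma$ then gives $m\asymp w^{-p}=n^\gamma$ disjoint caps inside $K$, each of the same mass $\pi\asymp1/n$.

Condition on the number $k$ of sample points in $z_*+\mathcal N$. The other points are independent and uniform on $K$. For large $n$, each cap is therefore empty with probability at least $2c_1$, where $c_1>0$ depends on neither $n$ nor $k$. It follows that at least $c_1m$ caps are empty with conditional probability at least $c_1$.

Put $y_n=u+c_1m\pi$, so that $y_n-u\asymp n^{\gamma-1}$. Let $x_n<y_n$ solve $\mathrm{kl}(x_n,y_n)=r$. Then $x_n$ converges to a point of $(\alpha,u)$. Set $k=\lfloor nx_n\rfloor-2$, which exceeds $\alpha n$ for large $n$.

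Suppose that exactly $k$ points fall in $z_*+\mathcal N$ and at least $c_1m$ caps are empty. Let $A$ consist of $z_*$ and the points $a_z$ of the empty caps. Let the poisoner move $\lfloor\alpha n\rfloor$ of the $k$ points to the center of $K$. Then

$$\mathcal D_n(A-\mathcal N)+\alpha\le\frac{k+1}n<x_n,\qquad\mathcal D(A-\mathcal N)\ge y_n.$$

Since $y_n\le1-\tau$ for large $n$, Lemma D.1 shows that $F_n(\tau)$ occurs. The standard lower bound on a binomial probability gives

$$\Pr(F_n(\tau))\ge\frac{c_1}{n+1}\exp\big(-n\,\mathrm{kl}(k/n,u)\big).$$

Near the limit of $(x_n,y_n)$, the derivative $\partial_x\mathrm{kl}$ is bounded, and $\partial_y\mathrm{kl}=(y-x)/(y(1-y))$ is bounded below by a positive constant. Hence

$$\mathrm{kl}(k/n,u)\le r-cn^{\gamma-1}+O(1/n),$$

which proves (b).

**(c)** The $\sigma$-compact set $A=\mathcal Z\setminus(Z_1+\mathcal N)$ satisfies $Z_1\notin A-\mathcal N$. Every other $z\in\operatorname{supp}\mathcal D$ lies in $A-\mathcal N$, because $z+\mathcal N$ is contained in $\mathcal Z$ but not in $Z_1+\mathcal N$. Thus $\mathcal D(A-\mathcal N)=1$. Apply Lemma D.1 to a large compact subset of $A$, with $x=1-1/n$ and $y$ close enough to one.

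**(d)** Choose $\rho>0$ with $B_\rho\subseteq\mathcal N$. Put $t=\eta/\rho<1$ and $\mathcal N'=(1-t)\mathcal N$, so that $\mathcal N'+B_\eta\subseteq\mathcal N$. Let $\mathcal D$ be uniform on $m\asymp\eta^{-p}$ points of $\Gamma$ whose mutual distances exceed $(t|x_0|/c_0)^{1/s}$.

For each such point $z$, put $a_z=z-(1-t)x_0$. Then $z\in a_z+\mathcal N'$. If $z'\in\Gamma\cap(a_z+\mathcal N)$, then (12) gives $c_0|z'-z|^s\le t|x_0|$. So $a_z+\mathcal N$ contains no other support point.

Let $A$ consist of the points $a_z$ for which $z$ is absent from the sample. Then $\mathcal D_n(A-\mathcal N)=0$ and $\mathcal D(A-\mathcal N')\ge1-n/m$. With $u$ as in (b), Lemma D.1 applies with $x=\alpha$ and $y=u$ to every sample of size $n\le(1-u)m$. ∎
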